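\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\def\R{\mathbb{R}}
\def\Sp{\mathbb{S}}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\dist}{dist}

\title{Sard's theorem at infinity for set-valued mappings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The values at which the coderivative at infinity of a set-valued mapping is singular can fill the target space, even for a polynomial. In this paper, all finite-dimensional spaces of $C^1$ semialgebraic perturbations that generically remove this defect from every semialgebraic mapping are determined. The condition is that one plus the rate of surjection of the space at $x$ dominates the distance from $x$ to some curve. For any other space, there is a mapping for which every value stays singular after every perturbation. The same criterion describes the weights that can replace $\|x\|$ in the Sard theorems of Kurdyka--Orro--Simon and Ioffe. The problem is solved in every o-minimal structure, and the answer changes when the exponential function is definable. For linear perturbations, the least number of parameters is found in terms of nonsingular bilinear maps.
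\end{abstract}

\maketitle

\section{Introduction}

Kim, Ph\d{a}m, Tung and Tuyen \cite{KPTT} attached a {\em coderivative at infinity} $D^*F(\infty,\overline y)$ to a closed-graph mapping $F\colon\R^n\rightrightarrows\R^m$ and a point $\overline y$ of its Jelonek set $J(F)$. They proved that its kernel is trivial if and only if $F$ is metrically regular, or equivalently linearly open, around $(\infty,\overline y)$. Thus well-posedness at infinity is lost precisely on the set
\[
K(F):=\{y\in J(F)\mid \ker D^*F(\infty,y)\neq\{0\}\}.
\]
By their Fermat rule, this set also contains every unattained weak efficient value of $F$.

At finite points, singular values of tame mappings are rare: Ioffe \cite{Ioffe} showed that they form a set of dimension less than $m$ whenever $F$ is definable in an o-minimal structure. At infinity this is false. For a smooth function, $K(F)$ consists of the levels at which the Palais--Smale condition fails, and it is well known that this set can be infinite for a polynomial; see \cite{KOS} and Example~\ref{Ex32}. In other words, adding a generic constant does not make a mapping regular at infinity.

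The question studied here is the following. {\em Which families of perturbations restore Sard's theorem for the coderivative at infinity, and how many parameters must they have?}

Two lines of earlier work are close to this question. The first shrinks $K(F)$ by multiplying the derivative by the weight $\|x\|$. Kurdyka, Orro and Simon \cite{KOS} proved that the resulting set of asymptotic critical values has dimension less than $m$ for $C^1$ semialgebraic mappings. Ioffe \cite{Ioffe} extended this to set-valued mappings and also considered other radial weights; see further \cite{DAcunto,DRT,VV}. The second line perturbs by the space of {\em all} linear mappings. We refer to Broughton \cite{Broughton} for tameness of complex polynomials, to Dutertre \cite[Section~5]{Dutertre} for linear functions on semialgebraic sets, and to Dinh, Jelonek and Ph\d{a}m \cite{DJP} for closedness of images. These papers give sufficient conditions. We know of no earlier characterization of either the weights or the families that work. The opposite problem, of the perturbations that destroy regularity at infinity, is treated in \cite{NP}.

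\subsection*{Contributions.}
Fix an o-minimal structure on the real field; the reader may think of semialgebraic sets. Let $G\colon\R^n\to\R^{m\times k}$ be a definable $C^1$ mapping, and put
\begin{equation}\label{Family}
g_p(x):=G(x)p\quad(p\in\R^k),\qquad \sigma(x):=\min_{\|v\|=1}\|G(x)^Tv\|.
\end{equation}
Thus $\sigma(x)$ is the rate of surjection of $p\mapsto g_p(x)$. Below, $F$ ranges over the definable closed-graph mappings from $\R^n$ to $\R^m$.

\begin{enumerate}[$\bullet$]
\item Every family \eqref{Family} has exactly one of three types (Theorems~\ref{ThmSard} and~\ref{ThmEmpty}).
\begin{enumerate}[(I)]
\item For every $F$ and generic $p$, the set $K(F+g_p)$ is empty.
\item For every $F$ and generic $p$, it has dimension less than $m$; for some $F$, it is an affine hyperplane for all $p$.
\item For some $F$, it equals $\R^m$ for all $p$.
\end{enumerate}
In (III), the mapping $F$ can be taken single-valued and $C^1$ if $n>m$.

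\item In a polynomially bounded structure, the type is (I) or (II) if and only if there are a constant $c>0$ and a nonempty definable set $C$ with $\dim C\le1$ such that
\[
\dist(x,C)\le c\,\big(1+\sigma(x)\big)\quad\text{for all }x\in\R^n.
\]
The type is (I) if and only if, in addition, $\sigma(x)\to\infty$ as $x\to\infty$. In all other structures, a Lipschitz family with $n\ge2$ has type (I) if $\liminf_{x\to\infty}\sigma(x)/\|x\|>0$, and type (III) otherwise (Theorems~\ref{ThmPB} and~\ref{ThmExp}).

\item The weight $\|x\|$ in the semialgebraic theorems of \cite{Ioffe,KOS} is not optimal. For set-valued mappings, it can be replaced by a weight $w$ exactly when $w$ dominates the distance to a curve. An example is $w(x)=1+\|(x_2,\dots,x_n)\|$. If $n\ge2$ and the exponential function is definable, then $1+\|x\|$ is optimal among Lipschitz weights (Corollary~\ref{CorWeights}).

\item For linear families, the type is decided by an explicit algebraic condition (Theorem~\ref{ThmLinear}). Let $m\#n$ be the least $k$ for which there is a nonsingular bilinear map $\R^m\times\R^n\to\R^k$. For $n\ge2$, the least number of parameters that restores Sard's theorem is $m\#(n-1)$ in polynomially bounded structures, and $m\#n$ in all others (Corollary~\ref{CorNumber}).
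\end{enumerate}

Our basic tool, differentiation of a definable family of curves with respect to a generic parameter, is a familiar one; compare \cite[Proposition~6]{Ioffe} and \cite{Loi}. The role of polynomial boundedness has a local precedent in Loi's work \cite{Loi} on strict Thom stratifications, which exist in polynomially bounded structures but not for functions such as $y^x$.

Section~\ref{Sec2} collects the tools from variational analysis and o-minimal geometry. Section~\ref{Sec3} introduces weighted singular values and describes the growth condition that governs them. The main theorems are proved in Section~\ref{Sec4} and applied to linear perturbations in Section~\ref{Sec5}.

\section{Preliminaries}\label{Sec2}

\subsection{Notation and definitions}
All spaces are Euclidean, and $\Sp_t$ is the sphere of radius $t$ about the origin of $\R^n$. We write $x\to\infty$ for $\|x\|\to\infty$. The Jacobian matrix of $f$ is $Df$, and partial derivatives are denoted by $\partial_qf$ or by subscripts. We set $\dim\emptyset=-1$.

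\subsection{Normal cones and coderivatives}
Let $\Omega$ be a closed set and $z\in\Omega$. A vector $\xi$ is a {\em regular normal} to $\Omega$ at $z$ if $\langle\xi,z'-z\rangle\le o(\|z'-z\|)$ for $z'\in\Omega$. The {\em limiting normal cone} $N_\Omega(z)$ consists of the limits of regular normals at points of $\Omega$ tending to $z$. Where $\Omega$ is a $C^1$ submanifold, it is the usual normal space.

For a closed-graph mapping $F\colon\R^n\rightrightarrows\R^m$, the {\em coderivative} is
\[
D^*F(x,y)(v):=\{u\mid(u,-v)\in N_{\gph F}(x,y)\}.
\]
If $g$ is of class $C^1$, then \cite[Exercise~10.43]{RW}
\begin{equation}\label{SumRule}
u\in D^*(F+g)(x,y)(v)\iff u-Dg(x)^Tv\in D^*F(x,y-g(x))(v).
\end{equation}

The {\em Jelonek set} $J(F)$ consists of the limits of sequences $y_j\in F(x_j)$ with $x_j\to\infty$. For $y\in J(F)$, one has $u\in D^*F(\infty,y)(v)$ if and only if there are $x_j\to\infty$, $y_j\in F(x_j)$ and $u_j\in D^*F(x_j,y_j)(v_j)$ with $(y_j,u_j,v_j)\to(y,u,v)$; see \cite[Proposition~3.7]{KPTT}.

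\subsection{O-minimal structures}
From now on, {\em definable} refers to a fixed o-minimal structure on the real field. We use monotonicity, cell decomposition, definable choice, the fiber dimension formula, definable tubular neighborhoods and definable $C^1$ cut-off functions; see \cite{Coste,DM}. A property holds for {\em generic} $p\in\R^k$ if it holds outside a definable set of dimension less than $k$.

The structure is {\em polynomially bounded} if every definable function of one variable is $O(t^N)$ as $t\to\infty$, for some $N$. The semialgebraic and globally subanalytic structures are examples. The next two lemmas are known.

\begin{lemma}[Miller \cite{Miller1,Miller2}; see also \cite{DM}]\label{LemMiller}
If the structure is not polynomially bounded, then the exponential function is definable. If it is polynomially bounded and $h\colon Q\times(R,\infty)\to\R$ is definable, then there are finitely many definable power functions $t^{r_i}$ with the following property. For each $q\in Q$, either $h(q,t)=0$ for all large $t$, or $t^{-r_i}h(q,t)$ has a finite nonzero limit for some $i$.
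\end{lemma}

\begin{lemma}[see \cite{BDLS}]\label{LemStrata}
A closed definable set $\Omega$ has a finite partition into definable $C^1$ submanifolds $S$ such that $N_\Omega(z)\subset(T_zS)^\perp$ for all $z\in S$.
\end{lemma}

A {\em cylinder} is a set $Q\times(R,\infty)$, where $Q\subset\R^d$ is a nonempty open box and $R>0$. To {\em shrink} a cylinder is to replace it by a cylinder contained in it. The following facts are standard, but we prove them in the form needed.

\begin{lemma}\label{LemCyl}
Let $h$ be a definable $\R^N$-valued mapping whose domain contains $(q,t)$ for each $q$ in an open box $Q$ and all $t$ beyond a bound depending on $q$.
\begin{enumerate}[{\rm(i)}]
\item The domain contains a cylinder on which $h$ is $C^2$. Given a finite definable partition of the domain, the cylinder can be taken inside one piece.
\item Let $N=1$ and $h_\infty(q):=\lim_{t\to\infty}h(q,t)$. After shrinking, $h_\infty$ is everywhere finite, identically $+\infty$, or identically $-\infty$, and the convergence is uniform in $q$.
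\item Suppose $h(q,t)$ has a finite limit $h_\infty(q)$ for every $q$. After shrinking, $h_\infty$ is $C^1$, the mappings $\partial_qh$ and $t\,\partial_th$ are bounded, and
\[
\partial_qh\to Dh_\infty,\qquad t\,\partial_th\to0\qquad\text{uniformly in }q.
\]
\item If the structure is polynomially bounded, then after shrinking $\|\partial_qh\|\le c\|h\|$ for some constant $c$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Take a $C^2$ cell decomposition compatible with the data. Over an open cell $Q_0\subset Q$, the top cell is $\{t>\psi(q)\}$ with $\psi$ continuous or $-\infty$, and it lies in the domain of $h$. It contains a cylinder over any box with compact closure in $Q_0$.

(ii) The limit exists by monotonicity and is definable, so one of the three alternatives holds on a smaller box. Put $\psi:=|h-h_\infty|$ in the finite case, and $\psi:=1/\max\{1,\pm h\}$ if $h_\infty=\pm\infty$. The function
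\[
\tau(q,\ell):=\inf\{t_0>R\mid\psi(q,t)\le1/\ell\text{ for all }t\ge t_0\}
\]
is finite and definable, hence continuous on a cylinder by (i). On a smaller box it is bounded in $q$ for each large $\ell$. This is uniform convergence.

(iii) We may assume $N=1$. The limit of $t\,\partial_th(q,t)$ exists. It is zero, since otherwise $h(q,\cdot)$ would be unbounded. Apply (ii) to $h$, to $t\,\partial_th$ and to each $\partial_{q_i}h$. By the mean value theorem, $\partial_{q_i}h$ cannot tend uniformly to $\pm\infty$. So $\partial_qh$ converges uniformly, and its limit is $Dh_\infty$. One more shrinking gives boundedness.

(iv) Again let $N=1$. By Lemma~\ref{LemMiller} and (i), after shrinking either $h\equiv0$, or $t^{-r}h$ has a finite nonzero limit for all $q$, with $r$ independent of $q$. In the second case, (ii) and (iii) show that, after shrinking, $|t^{-r}h|$ is bounded away from zero and $t^{-r}\partial_qh$ is bounded.
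\end{proof}

\section{Singular values and admissible weights at infinity}\label{Sec3}

\subsection{Singular values at infinity}
A {\em weight} is a continuous definable function $\R^n\to(0,\infty)$.

\begin{definition}
Let $w$ be a weight and let $F\colon\R^n\rightrightarrows\R^m$ have closed graph. The set $K_w(F)$ consists of all $y\in\R^m$ for which there are $(x_j,y_j)\in\gph F$ and $u_j\in D^*F(x_j,y_j)(v_j)$ such that
\[
x_j\to\infty,\quad y_j\to y,\quad\|v_j\|=1,\quad w(x_j)\|u_j\|\to0.
\]
\end{definition}

For $w\equiv1$ this is the set $K(F)$ of the introduction. By \cite[Theorem~4.1]{KPTT}, it is the set of $y\in J(F)$ such that $F$ is not metrically regular around $(\infty,y)$. For $w=1+\|x\|$ one obtains the asymptotic critical values.

\begin{example}\label{Ex32}
(i) Let $f(x):=(x_1x_3-x_2)^2$ on $\R^3$, and let $p\ne0$ and $y\in\R$. At the point $(t,\ ty/p+p/(2t),\ y/p)$, the polynomial $f+px_3$ has value $y+p^2/(4t^2)$ and gradient $(-y/t,\ p/t,\ 0)$. Hence $K(f+px_3)=\R$ for every $p\ne0$.

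(ii) Let $f(x):=x_2(1+x_1^2)^{-1/4}$ on $\R^2$. The gradient tends to zero along every level set, while
\[
(1+|x_2|)\|\nabla f\|\ge|f|,\qquad(1+\|x\|)\|\nabla f\|\ge1.
\]
For the weights $1$, $1+|x_2|$ and $1+\|x\|$, the set $K_w(f)$ is therefore $\R$, $\{0\}$ and $\emptyset$, respectively.
\end{example}

\subsection{Admissible weights}
In Example~\ref{Ex32}(ii), neighboring level curves move apart without bound. The next definition compares a weight with the speed at which definable curves can separate.

\begin{definition}
A {\em fan} is a definable $C^1$ mapping $\gamma\colon I\times(R,\infty)\to\R^n$, with $I$ an open interval, such that $\|\gamma(s,t)\|=t$. A weight $\rho$ is {\em admissible} if there is no fan satisfying
\begin{equation}\label{Fast}
\lim_{t\to\infty}\frac{\|\gamma_s(s,t)\|}{\rho(\gamma(s,t))}=\infty\quad\text{for all }s\in I.
\end{equation}
\end{definition}

\begin{proposition}\label{PropRadial}
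Every weight $\rho$ with $\liminf_{x\to\infty}\rho(x)/\|x\|>0$ is admissible.
\end{proposition}

\begin{proof}
For any fan $\gamma$, Lemma~\ref{LemCyl}(iii) applied to $\gamma/t$ gives $\|\gamma_s\|\le ct$ on a smaller cylinder.
\end{proof}

\begin{theorem}\label{ThmPB}
Assume that the structure is polynomially bounded. For a weight $\rho$, the following conditions are equivalent:
\begin{enumerate}[{\rm(i)}]
\item $\rho$ is admissible.
\item There are a constant $c>0$ and a nonempty definable set $C\subset\R^n$ with $\dim C\le1$ such that $\dist(x,C)\le c\rho(x)$ for all $x\in\R^n$.
\end{enumerate}
The implication {\rm(i)} $\Rightarrow$ {\rm(ii)} holds in every o-minimal structure.
\end{theorem}

\begin{proof}
(ii) $\Rightarrow$ (i). Enlarging $C$, we may assume that it is closed and unbounded. For large $t$ we have $C\cap\Sp_t=\{\phi_1(t),\dots,\phi_r(t)\}$ with definable $C^1$ curves $\phi_i$. Since $\phi_i'-\phi_i/t=t(\phi_i/t)'\to0$, we have $\|\phi_i'\|\le2$ for large $t$. It follows that
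\begin{equation}\label{Slice}
\min_i\|x-\phi_i(t)\|\le4\dist(x,C)\quad\text{for }x\in\Sp_t\text{ and large }t.
\end{equation}
Indeed, this is clear if $\dist(x,C)\ge t/2$. Otherwise, a nearest point of $C$ has the form $\phi_i(t')$ with $|t-t'|\le\dist(x,C)<t/2$, and $\|\phi_i(t)-\phi_i(t')\|\le2|t-t'|$.

Let $\gamma$ be a fan. Apply Lemma~\ref{LemCyl}(iv) to each mapping $\gamma(s,t)-\phi_i(t)$ in turn. On a smaller cylinder we get
\[
\|\gamma_s\|\le c'\min_i\|\gamma-\phi_i(t)\|\le4cc'\rho(\gamma),
\]
which excludes \eqref{Fast}.

(i) $\Rightarrow$ (ii). Let $L_t$ be the set of local minimizers of $\rho$ on $\Sp_t$, and decompose $\{(t,x)\mid x\in L_t\}$ into cells. For $t$ greater than some $R$, this writes $L_t$ as a union of nonempty cells $L_t^1,\dots,L_t^r$ depending definably on $t$. The function $\rho$ is constant on each $L_t^i$: along a definable path of local minimizers it cannot be strictly monotone on any interval. Choose definable curves $\phi_i(t)\in L_t^i$ for $t>R$, and let $C$ be the union of their images.

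For $x\in\Sp_t$ with $t>R$, let $\Gamma(x)$ be the connected component containing $x$ of the compact set $\{x'\in\Sp_t\mid\rho(x')\le\rho(x)\}$. We claim that $\Gamma(x)$ meets $C$. The sublevel set has finitely many components, so a minimizer of $\rho$ on $\Gamma(x)$ is a local minimizer on $\Sp_t$. It lies in some $L_t^i$. This cell is connected and $\rho$ is constant on it, so $\phi_i(t)\in L_t^i\subset\Gamma(x)$.

Suppose that the continuous function $\dist(\cdot,C)/\rho$ is unbounded. Maximizing it on spheres, we find a definable curve $x(t)\in\Sp_t$ such that $\ell(t):=\dist(x(t),C)$ satisfies $\ell(t)/\rho(x(t))\to\infty$. By the claim and connectedness, for each $s\in(0,1)$ there is a point $\gamma(s,t)\in\Sp_t$ with
\[
\rho(\gamma(s,t))\le\rho(x(t)),\qquad\|\gamma(s,t)-x(t)\|=s\ell(t).
\]
Choose it definably. On a suitable cylinder $\gamma$ is a fan, and the second relation gives $\|\gamma_s\|\ge\ell(t)$. Thus \eqref{Fast} holds, contrary to (i).
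\end{proof}

\begin{theorem}\label{ThmExp}
Assume that $n\ge2$ and that the structure is not polynomially bounded. A Lipschitz weight $\rho$ is admissible if and only if $\liminf_{x\to\infty}\rho(x)/\|x\|>0$.
\end{theorem}

\begin{proof}
Sufficiency is Proposition~\ref{PropRadial}. If the lower limit is zero, there is a definable curve $\phi(t)\in\Sp_t$ with $\epsilon(t):=\rho(\phi(t))/t\to0$. Choose a definable curve $\psi(t)\in\Sp_t$ orthogonal to $\phi(t)$. By Lemma~\ref{LemMiller},
\[
\gamma(s,t):=\sqrt{1-\epsilon(t)^{2s}}\,\phi(t)+\epsilon(t)^s\psi(t),\qquad0<s<1,
\]
is definable, and it is a fan for large $t$. We have $\|\gamma-\phi\|\le2t\epsilon^s$. If $L$ is a Lipschitz constant of $\rho$, then
\[
\rho(\gamma)\le(1+2L)\,t\epsilon^s,\qquad\|\gamma_s\|\ge t\epsilon^s|\log\epsilon|.
\]
Hence \eqref{Fast} holds.
\end{proof}

\begin{remark}
The Lipschitz assumption is needed. For every nonempty definable $C$ with $\dim C\le1$, the weight $1+\dist(\cdot,C)^2$ is admissible in every structure. To see this, apply Lemma~\ref{LemCyl}(iii) to the image of $\gamma-\phi_i$ under inverse stereographic projection. This gives $\|\gamma_s\|\le c(1+\|\gamma-\phi_i\|^2)$, and \eqref{Slice} applies.
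\end{remark}

\section{Sard's theorem at infinity}\label{Sec4}

Fix a weight $w$ and a family \eqref{Family}. We allow $k=0$, in which case $g_p=0$ and $\sigma=0$. Put
\[
\rho(x):=w(x)\big(1+\sigma(x)\big).
\]

\begin{theorem}[Sard's theorem at infinity]\label{ThmSard}
The following conditions are equivalent:
\begin{enumerate}[{\rm(i)}]
\item {\rm(growth condition):} The weight $\rho$ is admissible.
\item {\rm(Sard property):} For every definable closed-graph $F\colon\R^n\rightrightarrows\R^m$, we have $\dim K_w(F+g_p)<m$ for generic $p$.
\item {\rm(one nonsingular value):} For every such $F$, there is $p$ with $K_w(F+g_p)\ne\R^m$.
\end{enumerate}
If $n>m$, they are also equivalent to:
\begin{enumerate}
\item[{\rm(iv)}] {\rm(smooth case):} For every definable $C^1$ mapping $f\colon\R^n\to\R^m$, there is $p$ with $K_w(f+g_p)\ne\R^m$.
\end{enumerate}
\end{theorem}

The first implication rests on a constraint on how singular values move with the parameter.

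\begin{lemma}\label{LemMove}
Let $\rho$ be admissible and let $F$ be definable with closed graph. Let $q\mapsto(p(q),y(q))$ be a definable $C^1$ mapping on an open box $Q$, with $y(q)\in K_w(F+g_{p(q)})$ for all $q$. Then there are $q\in Q$, points $x(t)\in\Sp_t$ and unit vectors $v(t)$ such that, as $t\to\infty$,
\begin{equation}\label{Move}
\big\|Dy(q)^Tv(t)-Dp(q)^TG(x(t))^Tv(t)\big\|=o\big(1+\sigma(x(t))\big).
\end{equation}
\end{lemma}

\begin{proof}
Let $\delta(q,t)$ be the infimum of $\|\eta-y(q)\|+w(x)\|u\|$ over all $(x,\eta,u,v)$ with
\[
x\in\Sp_t,\quad\eta\in(F+g_{p(q)})(x),\quad\|v\|=1,\quad u\in D^*(F+g_{p(q)})(x,\eta)(v).
\]
This function is definable, and $\liminf_{t\to\infty}\delta(q,t)=0$. By monotonicity, $\delta(q,t)\to0$. Choose $x,\eta,u,v$ as definable functions of $(q,t)$ attaining the infimum up to $1/t$. Then $\eta\to y(q)$ and $w(x)\|u\|\to0$ for every $q$.

By Lemma~\ref{LemCyl}, there is a cylinder on which these functions are $C^1$, we have $\partial_q\eta\to Dy$, and
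\[
z:=\big(x,\ \eta-G(x)p(q)\big)
\]
stays in one piece of the partition of $\gph F$ given by Lemma~\ref{LemStrata}. We may also assume that each ratio $\|\partial_{q_i}x\|/\rho(x)$ has either a finite limit for all $q$ or an infinite limit for all $q$. In the second case, fixing the other coordinates of $q$ would produce a fan satisfying \eqref{Fast}. Hence $\|\partial_qx\|=O(\rho(x))$ for each $q$.

By \eqref{SumRule}, the vector $(u-Dg_{p(q)}(x)^Tv,\,-v)$ belongs to $N_{\gph F}(z)$. It is therefore orthogonal to the columns of $\partial_qz$. When this is written out, the terms containing $Dg_{p(q)}(x)$ cancel, and we obtain
\[
(\partial_q\eta)^Tv-Dp(q)^TG(x)^Tv=(\partial_qx)^Tu.
\]
The right side is $O(\rho(x)\|u\|)=o(1+\sigma(x))$. Since $\partial_q\eta\to Dy(q)$, this proves \eqref{Move}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThmSard}]
The implications (ii) $\Rightarrow$ (iii) $\Rightarrow$ (iv) are obvious.

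(i) $\Rightarrow$ (ii). The set $\{(p,y)\mid y\in K_w(F+g_p)\}$ is definable. If it contained an open box, we could apply Lemma~\ref{LemMove} with $q=(p,y)$. The left side of \eqref{Move} would be
\[
\big\|(-G(x)^Tv,\ v)\big\|\ge\frac{1+\sigma(x)}{\sqrt2},
\]
a contradiction. So this set has dimension less than $k+m$, and (ii) follows from the fiber dimension formula.

(iii) $\Rightarrow$ (i). Let $\gamma$ be a fan satisfying \eqref{Fast}. We construct $F$ such that $K_w(F+g_p)=\R^m$ for all $p$.

\subsubsection*{Step 1: preparation of the fan}
Choose a definable unit vector $v(s,t)$ with $\|G(\gamma)^Tv\|=\sigma(\gamma)$, and put
\[
\lambda:=1+\sigma(\gamma),\qquad b:=\frac1\lambda\big(v,\ G(\gamma)^Tv\big).
\]
The mappings $b$ and $\gamma/t$ are bounded. By Lemma~\ref{LemCyl}, we may assume that $\gamma,v,\lambda,b$ are $C^2$, that $\gamma_s\ne0$, that \eqref{Fast} holds uniformly in $s$, and that
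\begin{equation}\label{Bounds}
\|b_s\|+t\|b_t\|\le c,\qquad\|\gamma_s\|\le ct,\qquad\|\gamma_t\|\le c.
\end{equation}
We may also assume that $e:=\gamma_s/\|\gamma_s\|$ converges uniformly to a continuous limit. Shrinking again, we get $\langle e,e_0\rangle>0$ for a fixed vector $e_0$. After an affine change of $s$ and an increase of $R$, all this holds on a cylinder containing $[-1,1]\times[R,\infty)$.

The mapping $\gamma$ is injective, because $\|\gamma\|=t$ and $\langle\gamma,e_0\rangle$ increases strictly with $s$. It is an immersion, because $\gamma_s\neq0$ and
\begin{equation}\label{Ortho}
\langle\gamma,\gamma_s\rangle=0,\qquad\langle\gamma,\gamma_t\rangle=t.
\end{equation}
It is also proper on $[-1,1]\times[R,\infty)$, so it is an embedding there.

\subsubsection*{Step 2: the mapping}
Let $\theta(s):=s/(1-s^2)$. For $|s|<1$ and $t\ge R$, define
\[
F(\gamma(s,t)):=\{z\in\R^m\mid\langle v(s,t),z\rangle=\lambda(s,t)\theta(s)\},
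\]
and let $F$ be empty elsewhere. This mapping is definable. Its graph is closed, since $|\theta(s)|\le\|z\|$ on it.

For fixed $p$, the graph of $F+g_p$ consists of the points $(\gamma(s,t),y)$ at which
\[
H(s,t,y):=\langle b(s,t),(y,-p)\rangle-\theta(s)
\]
vanishes. As $\nabla_yH=v/\lambda\ne0$, the part of this graph with $t>R$ is a $C^1$ submanifold.

\subsubsection*{Step 3: every value is singular}
Fix $p$ and $y$. Since $\theta(s)\to\pm\infty$ as $s\to\pm1$, for each $t>R$ there is $s$ with $H(s,t,y)=0$. Every such $s$ satisfies $|\theta(s)|\le\|p\|+\|y\|$. By \eqref{Bounds}, the quantity $|H_s|+t|H_t|$ is bounded at these points, independently of $t$. Put
\begin{equation}\label{Defu}
u:=\alpha e+\beta\frac{\gamma}{t},\qquad\alpha:=-\frac{\lambda H_s}{\|\gamma_s\|},\qquad\beta:=-\lambda H_t-\alpha\langle e,\gamma_t\rangle.
\end{equation}
By \eqref{Ortho}, we have $\langle u,\gamma_s\rangle=-\lambda H_s$ and $\langle u,\gamma_t\rangle=-\lambda H_t$. Thus, in the coordinates $(s,t,y)$, the covector $(u,-v)$ equals $-\lambda\,dH$. It is therefore normal to the graph, that is,
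\[
u\in D^*(F+g_p)(\gamma,y)(v).
\]
By \eqref{Bounds},
\[
\|u\|=O\Big(\frac{\lambda}{\|\gamma_s\|}+\frac\lambda t\Big)=O\Big(\frac{\lambda}{\|\gamma_s\|}\Big).
\]
Hence $w(\gamma)\|u\|=O(\rho(\gamma)/\|\gamma_s\|)\to0$, and $y\in K_w(F+g_p)$.

\smallskip
(iv) $\Rightarrow$ (i) when $n>m$. We keep the preceding notation and replace $F$ by a $C^1$ mapping that is very steep across the fan. Write $\zeta=(s,t)$. Before the last rescaling in Step~1, choose definable linear isometries
\[
B(\zeta)\colon\R^{m-1}\times\R^{n-m-1}\to\{\gamma_s,\gamma_t\}^\perp,\qquad E(\zeta)\colon\R^{m-1}\to v^\perp,
\]
and shrink so that they are $C^2$. By the tubular neighborhood theorem, there is a continuous definable function $r\colon(-1,1)\times(R,\infty)\to(0,1)$ such that $(\zeta,\nu)\mapsto\gamma+B\nu$ is a $C^1$ diffeomorphism from $\{\|\nu\|<r(\zeta)\}$ onto an open set $T\subset\R^n$. Given a positive definable $C^1$ function $\epsilon=\epsilon(t)$, to be chosen below, define $f$ on $T$ by
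\begin{equation}\label{Deff}
f\big(\gamma+\epsilon B(\xi,\eta)\big):=\Big(\lambda\theta+\frac\epsilon2\|\eta\|^2\Big)v+E\xi.
\end{equation}

For fixed $t$, let $X_t$ be the compact set of triples $(s,p,y)$ with $\|p\|+\|y\|\le t$ and $H(s,t,y)=0$. For such a triple, take $u$ from \eqref{Defu} and put
\begin{gather*}
u_0:=u-Dg_p(\gamma)^Tv,\qquad\xi:=E^T(y-g_p(\gamma)),\qquad(\xi^*,\eta):=B^Tu_0,\\
x':=\gamma+\epsilon B(\xi,\eta),\qquad v':=v+\epsilon E\xi^*.
\end{gather*}
Note that $y-g_p(\gamma)=\lambda\theta v+E\xi$ and $\|v'\|\ge1$. Differentiate \eqref{Deff} with respect to the independent variables $(\xi,\eta)$ and $\zeta$, and take scalar products with $v'$. This shows that $U:=Df(x')^Tv'$ solves the square linear system
\begin{align*}
B^TU&=B^Tu_0,\\
\big[\partial_\zeta\big(\gamma+\epsilon B(\xi,\eta)\big)\big]^TU&=\Big[\partial_\zeta\Big(\big(\lambda\theta+\tfrac\epsilon2\|\eta\|^2\big)v+E\xi\Big)\Big]^Tv'.
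\end{align*}
Its coefficients are continuous definable functions of $(t,s,p,y)$ and of the two numbers $\epsilon(t)$ and $\epsilon'(t)$. When both numbers are set to zero, the system is nonsingular and its solution is $u_0$. Indeed, $(\zeta,\xi)\mapsto(\gamma,\lambda\theta v+E\xi)$ parametrizes $\gph F$, and $(u_0,-v)$ is normal to this graph by \eqref{SumRule}.

By compactness of $X_t$, there is $\delta(t)\in(0,1/t)$ such that the inequality $\epsilon(t)+|\epsilon'(t)|\le\delta(t)$ implies, throughout $X_t$,
\begin{equation}\label{Close}
\begin{gathered}
\|x'-\gamma\|\le r/2,\qquad w(x')\le2w(\gamma),\qquad\|(f+g_p)(x')-y\|\le1/t,\\
w(x')\,\big\|D(f+g_p)(x')^Tv'-u\big\|\le1/t.
\end{gathered}
\end{equation}
Choose $\delta$ definably. It is $C^1$ for large $t$, and $\delta'\to0$. Hence $\epsilon:=\delta^2$ satisfies the required inequality for $t$ greater than some $R'$. Restrict $T$ to these $t$. The set
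\[
Y:=\{\gamma+B\nu\mid t\ge R'+1,\ |\theta(s)|\le t,\ \|\nu\|\le r/2\}
\]
is closed in $\R^n$ and contained in $T$. Multiply $f$ by a definable $C^1$ function that equals $1$ near $Y$ and has closed support in $T$. The product extends by zero to a definable $C^1$ mapping on $\R^n$, and \eqref{Close} still holds for large $t$. Together with Step~3, this gives $K_w(f+g_p)=\R^m$ for every $p$.
\end{proof}

\begin{theorem}[generic absence of singular values]\label{ThmEmpty}
Assume that $w(x)=O(\|x\|)$ as $x\to\infty$. The following conditions are equivalent:
\begin{enumerate}[{\rm(i)}]
\item The weight $\rho$ is admissible, and $\sigma(x)\to\infty$ as $x\to\infty$.
\item For every definable closed-graph $F\colon\R^n\rightrightarrows\R^m$, we have $K_w(F+g_p)=\emptyset$ for generic $p$.
\end{enumerate}
Moreover, if $\sigma$ does not tend to infinity, there is a definable closed-graph $F$ such that $K_w(F+g_p)$ is an affine hyperplane for every $p$.
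\end{theorem}

\begin{proof}
(i) $\Rightarrow$ (ii). Otherwise, on some open box in $\R^k$ there is a definable $C^1$ selection $y(p)\in K_w(F+g_p)$. Lemma~\ref{LemMove} with $q=p$ gives
\[
\sigma(x(t))\le\|Dy(p)\|+o\big(1+\sigma(x(t))\big).
\]
So $\sigma(x(t))$ is bounded, contrary to (i).

(ii) $\Rightarrow$ (i). By Theorem~\ref{ThmSard}, it suffices to prove the last assertion. Suppose that $\sigma$ does not tend to infinity. Minimizing it on spheres, we find definable $C^1$ curves $\phi(t)\in\Sp_t$ and $v(t)$, for $t\ge R$, such that $\|v\|=1$ and $a(t):=G(\phi(t))^Tv(t)$ is bounded. Let $v_\infty$ and $a_\infty$ be the limits of $v$ and $a$.

Put $F(\phi(t)):=v(t)^\perp$ for $t\ge R$, and let $F$ be empty elsewhere. Its graph is closed and definable. The graph of $F+g_p$ is given by
\[
H(t,y):=\langle v(t),y\rangle-\langle a(t),p\rangle=0.
\]
Hence $J(F+g_p)$ is the hyperplane $\{y\mid\langle v_\infty,y\rangle=\langle a_\infty,p\rangle\}$. For $y$ in this hyperplane, choose $y(t)\to y$ with $H(t,y(t))=0$. As in Step~3 above,
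\[
u:=-H_t(t,y(t))\,\phi(t)/t\ \in\ D^*(F+g_p)(\phi(t),y(t))(v(t)).
\]
Since $tv'\to0$ and $ta'\to0$, we have $\|u\|=o(1/t)$. Therefore $K_w(F+g_p)=J(F+g_p)$.
\end{proof}

For $w\equiv1$, these two theorems give the three types of the introduction. The type is (III) if $1+\sigma$ is not admissible. If it is admissible, the type is (I) when $\sigma\to\infty$ and (II) otherwise. Since $\sigma$ is Lipschitz whenever $G$ is, the explicit criteria follow from Theorems~\ref{ThmPB} and~\ref{ThmExp}.

Taking $k=0$ instead, we obtain the following statement.

\begin{corollary}[optimal weights]\label{CorWeights}
A weight $w$ satisfies $\dim K_w(F)<m$ for every definable closed-graph $F\colon\R^n\rightrightarrows\R^m$ if and only if it is admissible. In particular:
\begin{enumerate}[{\rm(i)}]
\item In a polynomially bounded structure, this holds exactly when $\dist(\cdot,C)/w$ is bounded for some nonempty definable set $C$ with $\dim C\le1$.
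\item In any other structure, if $n\ge2$ and $w$ is Lipschitz, it holds exactly when $\|x\|/w(x)$ is bounded.
\end{enumerate}
If $w$ is not admissible, then $K_w(F)=\R^m$ for some definable closed-graph $F$, which can be taken single-valued and $C^1$ when $n>m$.
\end{corollary}

\begin{example}
Let $n\ge2$ and $g_p(x):=(1+\|x\|^2)^{\kappa/2}p$, where $p\in\R^m$ and $\kappa$ is a positive rational number. For $\kappa\ge1$, the type is (I) in every structure. For $\kappa<1$, a fan of rays shows that the type is (III), although $\sigma\to\infty$. The same fan shows that every family with $k<m$ has type (III), because then $\sigma\equiv0$. Thus, among Lipschitz families, the least number of parameters that restores Sard's theorem is $m$.
\end{example}

\section{Linear perturbations}\label{Sec5}

In this section $n\ge2$, $w\equiv1$, and $G$ is linear in $x$, so that the $g_p$ form a space of linear mappings. Then $\sigma$ is Lipschitz and $\sigma(tx)=|t|\sigma(x)$. Put $Z:=\sigma^{-1}(0)$. The family is called {\em transitive} if $Z=\{0\}$, that is, if $\{g_p(x)\mid p\in\R^k\}=\R^m$ for every $x\ne0$.

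\begin{theorem}\label{ThmLinear}
A linear family has type {\rm(I)} if and only if it is transitive. If the structure is not polynomially bounded, every other linear family has type {\rm(III)}. If the structure is polynomially bounded, the following conditions are equivalent:
\begin{enumerate}[{\rm(i)}]
\item The type is {\rm(I)} or {\rm(II)}.
\item There are no linearly independent $d,d'\in\R^n$ and vectors $v,v'\in\R^m$ with $v\ne0$ such that
\begin{equation}\label{Double}
G(d)^Tv=0,\qquad G(d')^Tv+G(d)^Tv'=0.
\end{equation}
\item The set $Z$ is $\{0\}$ or a finite union of lines, and $\sigma\ge c\dist(\cdot,Z)$ for some $c>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
If the family is transitive, then $\sigma(x)\ge c\|x\|$ for some $c>0$, and the type is (I) by Proposition~\ref{PropRadial} and Theorem~\ref{ThmEmpty}. Otherwise $\sigma$ vanishes on a line, so the type is not (I). If in addition the structure is not polynomially bounded, the type is (III) by Theorems~\ref{ThmExp} and~\ref{ThmSard}.

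(i) $\Rightarrow$ (ii). Suppose that \eqref{Double} holds. Subtracting a multiple of $d$ from $d'$ and rescaling $d,d',v'$, we may assume that $d$ and $d'$ are orthonormal. For $0<s<1$ and $t>2$, put
\[
\tau:=\sqrt{t^2-s^2t},\qquad\gamma(s,t):=\tau d+s\sqrt t\,d'.
\]
This is a fan, and \eqref{Double} gives
\[
G(\gamma)^T\Big(v+\frac{s\sqrt t}{\tau}v'\Big)=\frac{s^2t}{\tau}\,G(d')^Tv'.
\]
The right side is bounded, and the vector in parentheses tends to $v\ne0$. So $\sigma(\gamma)$ is bounded as $t\to\infty$, while $\|\gamma_s\|\ge\sqrt t$. Thus $1+\sigma$ is not admissible, and the type is (III).

(ii) $\Rightarrow$ (iii). Let $d\in Z$ be a unit vector. We claim that there is $c>0$ such that $\sigma(d+h)\ge c\|h\|$ for all small $h\perp d$. Otherwise there are nonzero $h_j\to0$ orthogonal to $d$, and unit vectors $v_j$, with
\[
G(d)^Tv_j+G(h_j)^Tv_j=o(\|h_j\|).
\]
We may assume that $v_j\to v$ and $h_j/\|h_j\|\to d'$. Then $G(d)^Tv=0$. Dividing by $\|h_j\|$, we see that $G(d')^Tv$ lies in the range of $G(d)^T$, which is closed. This gives \eqref{Double} and proves the claim.

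By the claim, the points of the compact set $Z\cap\Sp_1$ are isolated, so there are finitely many. The inequality in (iii) holds near each of them, again by the claim. By compactness and homogeneity, it holds everywhere with a smaller constant.

(iii) $\Rightarrow$ (i). Apply Theorem~\ref{ThmPB} with $C=Z$, and then Theorem~\ref{ThmSard}.
\end{proof}

A bilinear map $\mu\colon\R^m\times\R^n\to\R^k$ is {\em nonsingular} if $\mu(v,x)=0$ forces $v=0$ or $x=0$. The least $k$ for which such a map exists is denoted by $m\#n$. One has $\max\{m,n\}\le m\#n\le m+n-1$. By the theorem of Bott, Milnor and Kervaire, $n\#n=n$ exactly when $n\in\{1,2,4,8\}$. See \cite[Chapter~12]{Shapiro} for these facts.

\begin{corollary}[number of parameters]\label{CorNumber}
The least number of parameters of a linear family of type {\rm(I)} is $m\#n$. The least number of parameters of a linear family of type {\rm(I)} or {\rm(II)} is
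\[
\begin{cases}
m\#(n-1)&\text{if the structure is polynomially bounded},\\
m\#n&\text{otherwise}.
\end{cases}
\]
\end{corollary}

\begin{proof}
Linear families correspond to bilinear maps through $\mu(v,x)=G(x)^Tv$, and transitivity means that $\mu$ is nonsingular. By Theorem~\ref{ThmLinear}, only the value $m\#(n-1)$ remains to be proved.

If the type is (I) or (II), some hyperplane through the origin meets $Z$ only at $0$. Restricting $x$ to this hyperplane makes $\mu$ nonsingular, so $k\ge m\#(n-1)$. Conversely, take a nonsingular map $\mu_0$ on $\R^m\times\R^{n-1}$, and put $\mu(v,x):=\mu_0(v,(x_2,\dots,x_n))$. Then $Z$ is the first coordinate axis and Theorem~\ref{ThmLinear}(iii) holds.
\end{proof}

\begin{example}
(i) Let $n=m=k=2$ and
\[
g_p(x):=(p_1x_1+\varepsilon p_2x_2,\ p_1x_2+p_2x_1).
\]
For $\varepsilon=-1,1,0$, this is multiplication by $p$ in the complex, split-complex and dual numbers, respectively. In the semialgebraic structure, these algebras realize the three types.
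\begin{itemize}
\item For $\varepsilon=-1$, we have $\sigma(x)=\|x\|$, and the type is (I).
\item For $\varepsilon=1$, we have $\sigma(x)=\min|x_1\pm x_2|$, and the type is (II).
\item For $\varepsilon=0$, the set $Z$ is a single line. Nevertheless, \eqref{Double} holds with $d=(0,1)$, $d'=v=(1,0)$ and $v'=(0,-1)$, so the type is (III).
\end{itemize}

(ii) The $m\times n$ Hankel matrices form a family with $m+n-1$ parameters. Its bilinear map is multiplication of polynomials, so its type is (I). Tikhonov regularization $g_p(x)=px$, with $p\in\R$ and $m=n$, has type (III).

(iii) Let $n=2$, $m=1$ and $g_p(x)=-px_2$. For every semialgebraic closed-graph $F$, the set $K(F+g_p)$ is finite for all but finitely many $p$. Now put $L(a):=\log(2+a^2)$ and consider the analytic function
\[
f(x):=x_2\,L(x_2)/L(x_1),
\]
which is definable in the real exponential field. We show that $K(f+g_p)=\R$ for every $p\in(0,1)$.

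For large $t$, let $z>0$ solve $L(z)=pL(t)$, so that $z\sim t^p$. The values of $f+g_p$ at $(t,z/2)$ and $(t,2z)$ tend to $-\infty$ and $+\infty$, respectively. Hence any given $y\in\R$ is attained at a point $(t,x_2)$ with $z/2\le x_2\le2z$. At that point,
\[
\partial_1(f+g_p)=O(t^{p-1}),\qquad\partial_2(f+g_p)=\frac{y}{x_2}+\frac{2x_2^2}{(2+x_2^2)L(t)},
\]
and both derivatives tend to zero.
\end{example}

\end{document}
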